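\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\vep}{\varepsilon}
\newcommand{\tmax}{t_{\max}}
\newcommand{\tesc}{t_{\mathrm{escape}}}
\newcommand{\trec}{t_{\mathrm{rec}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

\title{Lower bounds on circuit complexity and first recurrence time in the two-dimensional random Heisenberg model}
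\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the evolution generated by the nearest-neighbor Heisenberg Hamiltonian on a periodic square lattice of $n$ qubits, with independent uniformly distributed exchange couplings and independent Gaussian fields. Both disorder strengths are nonzero, do not depend on $n$, and may be arbitrarily small. We prove that, with probability tending to one, the circuit complexity of $\exp(-itH)$ at constant diamond-norm error exceeds $\log t$ simultaneously for \emph{all} times between a constant and $\exp(\exp(n^{c}))$, where $c>0$ is a small absolute constant. In this range the complexity is therefore superpolynomial at every superexponential time, with no complexity-theoretic assumption. We also prove that the \emph{first} recurrence time of the unitary evolution is at least $\exp(\exp(n^{c}))$. For $t\geq\exp(\sqrt n)$ the same complexity bound holds for the evolution of an $H$-dependent initial state that can be prepared with $O(n)$ gates. The model has only $3n$ random parameters. The main step is to show that they make $2^{n^{\Omega(1)}}$ exact many-body energies behave like independent frequencies on explicit time scales.
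\end{abstract}

\section{Introduction}

Brown and Susskind \cite{BS18} proposed a picture of how the circuit complexity of $U_t=\exp(-itH)$ evolves when $H$ is a chaotic local Hamiltonian on $n$ qubits. It should rise linearly, saturate at an exponential value, and stay large until a recurrence at a doubly exponential time. Much of this picture has been proved for random circuits \cite{BCH21,OKHH24,CHH25}. These receive fresh randomness at every step. A random local Hamiltonian receives polynomially many random numbers once, and they have to account for its entire history.

Kotowski, Oszmaniec and Horodecki \cite{KOH23} treated time-independent Hamiltonians with exponentially many parameters. For the GUE they showed that complexity jumps to a nearly maximal value as soon as $U_t$ leaves the neighborhood of the identity. For Hamiltonians with independent Gaussian eigenvalues they obtained exponential complexity from the spreading of phases over a torus. The first two problems they left open are to treat local Hamiltonians and to understand recurrences.

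There has been recent progress on both. Lee, Pilatowsky-Cameo and Choi \cite{LPC26} proved that almost every local Hamiltonian satisfies no-resonance conditions of all orders. They deduced that typical product states have complexity $e^{\Omega(n)}$ outside a set of times of very small density, and they report a finite-time version and a doubly exponential upper bound on the saturation time. Combined with \cite{RPA23}, their work shows that the \emph{average} recurrence time is doubly exponential. A bound on the density of exceptional times does not locate them, so it does not bound the first recurrence. For the first recurrence, Kotowski and Oszmaniec \cite{KO26} proved a general upper bound $\exp(O(2^n))$ in units of the escape time, confirming a heuristic of Peres \cite{Per82}. They proved a matching lower bound for independent eigenvalues, and asked for tight bounds for local non-commuting Hamiltonians.

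In this work we address both questions for the disordered Heisenberg model on the square lattice. We show that with high probability
\[
C_{1/2}(\U_t)>\log t\qquad\text{for every $t$ with }\ O(1)\leq t\leq \exp(\exp(n^{c})),
\]
and that the first recurrence comes after the end of this interval. To prove this we find inside the spectrum of $H$ a family of eigenvalues that is much larger than the number of couplings and still imitates the independent eigenvalues of \cite{KOH23,KO26}.

\subsection*{Significance of our results}

The Hamiltonian is a standard interacting lattice model. Its terms act on nearest neighbors, their distribution does not depend on $n$, and no formula for its spectrum is known. To our knowledge, these are the first results for such a model that give superpolynomial complexity at every time of an explicit interval, or a first recurrence time doubly exponential in a power of $n$.

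The rate $\log t$ is far below the conjectured linear one. It is, however, the best dependence on $t$ that counting can give (Remark \ref{rem:counting}). It is also known that superpolynomial state complexity at times $2^{\mathrm{poly}(n)}$ is tied to the open separation $\mathsf{PSPACE}\not\subseteq\mathsf{BQP/poly}$ \cite{Aar16}. Our bounds become superpolynomial as soon as $t=2^{n^{\omega(1)}}$.

The proof uses conservation of magnetization and looks only at sectors with few flipped spins. It therefore says nothing about typical product states. The largest complexity we certify is $2^{n^{\Omega(1)}}$, which is smaller than the late-time value in \cite{LPC26}.

\textbf{Structure of the paper:} Section \ref{sec:prelim} fixes notation and the model. Section \ref{sec:overview} states the results, lists open problems and outlines the proofs. Unitary complexity is treated in Section \ref{sec:unitary}, state complexity in Section \ref{sec:states} and recurrence in Section \ref{sec:rec}. A volume estimate for analytic maps is proved in the Appendix.

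\section{Preliminaries}\label{sec:prelim}

We write $\U$ for the channel $\rho\mapsto U\rho U^\dagger$ and identify a unit vector with its projector when convenient. Channels are compared in the diamond norm and states in the trace distance $\D(\rho,\chi)=\frac12\|\rho-\chi\|_1$. For unit vectors, $\D(\psi,\psi')^2=1-|\langle\psi|\psi'\rangle|^2$. A \emph{circuit} consists of arbitrary two-qubit unitary gates on arbitrary pairs of qubits. It may use ancillas, which start in $|0\rangle$ and are discarded at the end. Lower bounds for this model also hold for every finite set of two-qubit gates.

\begin{definition}[Complexity]
$C_\vep(\U)$ is the least number of gates in a circuit whose channel $\G$ satisfies $\|\U-\G\|_\diamond\leq\vep$. Likewise, $C_\vep(\psi)$ is the least number of gates in a circuit whose output on $|0^n\rangle$ is within trace distance $\vep$ of $\psi$.
\end{definition}

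\begin{definition}[Escape and recurrence, cf.\ \cite{KO26}]
We set
\[
\tesc=\inf\{t>0:\|\U_t-\I\|_\diamond>\tfrac12\},\qquad
\trec=\inf\{t>\tesc:\|\U_t-\I\|_\diamond\leq\tfrac12\}.
\]
\end{definition}

\textbf{Setting:} The $n=L^2$ qubits sit on $(\Z/L\Z)^2$. Let $N_x=|1\rangle\langle1|_x$. For a nearest-neighbor bond $e=\{x,x'\}$ let $T_e=1-\mathrm{SWAP}_e=\frac12(1-\vec\sigma_x\cdot\vec\sigma_{x'})$.

\begin{definition}[Random Heisenberg model]\label{def:model}
Fix $w\in(0,1]$ and $\sigma>0$. Let
\begin{equation}
H=\sum_eJ_eT_e+\sum_xh_xN_x ,
\end{equation}
where the $J_e$ are uniform on $[1,1+w]$, the $h_x$ are Gaussian with mean $0$ and variance $\sigma^2$, and all of them are independent.
\end{definition}

We call a qubit in the state $|1\rangle$ a particle. The number $N=\sum_xN_x$ is conserved, and its eigenspaces are called \emph{sectors}. We have $0\leq T_e\leq2(N_x+N_{x'})$ and $T_e=T_e(N_x+N_{x'})$. Let $|x\rangle$ be the state with a single particle, located at $x$. In the one-particle sector $T_e=(|x\rangle-|x'\rangle)(\langle x|-\langle x'|)$.

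Throughout, $n$ is sufficiently large in terms of $w$ and $\sigma$, and ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$. Logarithms are natural. We put
\begin{equation}
t_0=14/w,\qquad q=\lfloor n^{0.001}\rfloor,\qquad \tmax=\exp(2^{q/2}).
\end{equation}
No constant or exponent has been optimized.

\section{Overview of results}\label{sec:overview}

In all three results $H$ is drawn as in Definition \ref{def:model}, with any fixed $w$ and $\sigma$, and $U_t=e^{-itH}$.

\begin{result}[Unitary complexity]\label{res:unitary}\leavevmode
\begin{enumerate}
\item[(a)] With high probability, $C_{1/2}(\U_t)>\log t$ for all $t\in[t_0,\tmax]$.
\item[(b)] For any deterministic $t_1\geq\tmax$, with high probability $C_{1/2}(\U_t)>2^{q/2}$ for all $t\in[t_1,t_1+\tmax]$. The failure probability tends to zero uniformly in $t_1$.
\end{enumerate}
\end{result}
\noindent This is proved in Section \ref{sec:assembly}.

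\begin{result}[State complexity]\label{res:state}
With high probability there is a state $\psi_0$, depending on $H$ and prepared exactly by $O(n)$ gates, such that $C_{1/4}(U_t\psi_0)>\log t$ for all $t\in[e^{\sqrt n},\tmax]$.
\end{result}
\noindent The state is defined in \eqref{eq:psi0} and the proof is in Section \ref{sec:states}.

\begin{result}[First recurrence]\label{res:rec}
With high probability, $\trec\geq\tmax$.
\end{result}
\noindent Result \ref{res:unitary}(a) excludes returns after time $t_0$, and Section \ref{sec:rec} excludes earlier ones.

\begin{remark}
Complexity can only increase as $\vep$ decreases, so the bounds hold for all smaller errors. Since $H$ is real, $e^{itH}$ is the complex conjugate of $e^{-itH}$. The results therefore hold for both the ferromagnetic and the antiferromagnetic sign of the exchange.
\end{remark}

\begin{remark}\label{rem:counting}
Rounding the $3n$ parameters shows that, with high probability, $\U_t$ lies in one of $(nt)^{O(n)}$ fixed balls of radius $1/2$. Some ball thus has probability at least $(nt)^{-O(n)}$. Multiplying the number of circuits by the largest probability of a ball can never prove a bound above $O(n\log(nt))$.
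\end{remark}

\subsection*{Open problems}

One expects $\log\log\trec=\Theta(n)$, and we prove only a lower bound of order $n^{0.001}$. Closing this gap would seem to require control of exact eigenvalues at positive particle density.

It would be desirable to remove the conservation law, and to allow bounded fields or nonrandom exchange. The one-dimensional chain is also open, because our proof needs room for one particle to pass around the others.

Finally, one would like versions of Results \ref{res:state} and \ref{res:rec} for product initial states.

\subsection*{Overview of proofs and techniques}

As in \cite{KOH23}, we bound the probability that $\U_t$ falls in a fixed ball and then sum over circuits. To sum over times as well, we need this probability to be at most a large inverse power of $t$. Each independent phase contributes a constant factor, so we need many more than $\log t$ of them. At late times this is far more than the number of parameters.

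The substitute for independence is a Diophantine property. Call vectors $v_1,\dots,v_k$ \emph{$\delta$-dissociated} if
\[
\Big\|\sum_jm_jv_j\Big\|_\infty\geq\delta\qquad\text{for every nonzero }m\in\{-1,0,1\}^k .
\]
If the gradients of $k$ isolated eigenvalues with respect to the couplings are $\delta$-dissociated, their phases act like $k$ independent phases once $t$ is somewhat larger than $\delta^{-2}$. We thus need $\log(1/\delta)\ll k$. This is obtained in three steps.

\begin{enumerate}
\item Sites with very negative fields bind single particles. We select $R$ distant clusters, each with $q+1$ such sites, and obtain an exact eigenvalue for each way of occupying them. These eigenvalues are holomorphic in the couplings away from the binding sites, on a polydisc that contains both the physical values and zero.
\item In each cluster one particle senses the occupation of the other $q$ sites through the tail of its wavefunction. When certain couplings vanish, this makes a $2^q\times2^q$ matrix of low-order derivatives explicit, and positivity of a Green function bounds its determinant from below. Analyticity carries the bound to typical couplings.
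\item One cluster shows that a given signed sum of gradients is smaller than $\delta$ with probability about $\delta^{1/O(q)}$. That is too weak for a union bound over $3^k$ sums. The clusters are not independent at precision $\delta$, but we show that together they still give $\delta^{R/O(q)}$.
\end{enumerate}

Several tools are classical: Riesz products over dissociated sets \cite{Rud62}, states bound to extreme values of a random potential \cite{GM98}, and maximal-volume submatrices \cite{GTZ97}. Passing from nondegenerate derivatives to Diophantine bounds is the theme of metric approximation on manifolds \cite{KM98}. Step 3 is an effective real counterpart of the inequality between multiplicity and log canonical threshold \cite{dFEM04}, and uses division with norm bounds in the spirit of \cite{BN13}. We prove the version we need in the Appendix.

\section{Unitary complexity}\label{sec:unitary}

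\subsection{Avoiding a fixed ball}

\begin{lemma}\label{lm:riesz}
Suppose $|M^{-1}\sum_{j=1}^Me^{i\theta_j}|\geq0.84$, and at least $0.99M$ of the indices are partitioned into $k$-tuples. Then for some tuple and some $\theta\in\frac{2\pi}{100}\Z$,
\[
\prod_{j\in\mathrm{tuple}}\big(1+\tfrac12\cos(\theta_j-\theta)\big)\geq e^{k/4}.
\]
\end{lemma}

\begin{proof}
Take $\theta$ within $\pi/100$ of the argument of the sum. Then $\sum_j\cos(\theta_j-\theta)\geq0.83M$, so on some tuple the cosines have average at least $3/4$. The concave function $\log(1+u/2)$ lies above its chord on $[-1,1]$. The chord is increasing, and its value at $3/4$ is $\frac78\log\frac32-\frac18\log2>\frac14$.
\end{proof}

Let $x$ be the vector of couplings on some set of bonds, uniform on its cube. Fix all other parameters and a unit vector $\psi$. For $\gamma,\delta\leq1$, call $x$ \emph{$(M,k,\gamma,\delta)$-good} if $H(x)$ has orthonormal eigenvectors $\psi_1,\dots,\psi_M$ with the following properties.
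\begin{itemize}
\item Each $\psi_j$ lies in a sector. In that sector its eigenvalue $\lambda_j$ is simple and at distance at least $\gamma$ from the other eigenvalues.
\item $\|\psi-M^{-1/2}\sum_j\psi_j\|\leq1/200$.
\item At least $0.99M$ of the indices can be partitioned into $k$-tuples, on each of which the gradients $\nabla_x\lambda_j$ are $\delta$-dissociated.
\end{itemize}

\begin{proposition}\label{prop:ball}
If $t\geq n^8M/(\gamma\delta^2)$, then for every density matrix $\chi$,
\[
\Pp\big(x\text{ is good and }\D(U_t\psi,\chi)\leq0.26\big)\leq200Me^{-k/4}.
\]
\end{proposition}

\begin{proof}
Partition the parameter cube into equal cubes whose side $s$ is between $\frac12n^{-2}\sqrt{\gamma/t}$ and $n^{-2}\sqrt{\gamma/t}$. It suffices to prove the bound conditionally on a small cube that contains a point $x_0$ of the event. Let $\psi_j$, $\lambda_j$ and $v_j=\nabla\lambda_j$ be the data at $x_0$, and write $\xi=x-x_0$.

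On the small cube $\|H(x)-H(x_0)\|\leq4ns\ll\gamma$. By perturbation theory in each sector, the $j$th eigenvalue is $\lambda_j+v_j\cdot\xi+O(n^2s^2/\gamma)$ and its eigenvector moves by $O(ns/\gamma)$. Both $tn^2s^2/\gamma$ and $\sqrt M\,ns/\gamma$ are $o(1)$. Hence
\[
\Big\|U_t(x)\psi-M^{-1/2}\sum_je^{-it(\lambda_j+v_j\cdot\xi)}\psi_j\Big\|\leq\tfrac1{200}+o(1).
\]
If $x$ is also in the event, then $\D(U_t(x)\psi,U_t(x_0)\psi)\leq0.52$, so these two vectors have overlap at least $0.854$. It follows that $|M^{-1}\sum_je^{itv_j\cdot\xi}|\geq0.84$. By Lemma \ref{lm:riesz}, one of at most $100M$ functions
\[
P(\xi)=\prod_{j\in\mathrm{tuple}}\big(1+\tfrac12\cos(tv_j\cdot\xi-\theta)\big)
\]
is at least $e^{k/4}$. By Markov's inequality, it remains to show that each $P$ has mean at most $2$ on the cube.

The function $P$ is nonnegative. It equals $1$ plus a combination of exponentials whose frequencies $t\sum_jm_jv_j$ have a coordinate of modulus at least $t\delta$. Selberg's majorant \cite{Vaa85} of an interval of length $s$ is an integrable function that dominates its indicator, has integral $s+2\pi/(t\delta)$, and is orthogonal to $e^{i\nu\xi}$ for all $|\nu|\geq t\delta$. Integrate $P$ against the product of these majorants. This bounds its mean by $(1+2\pi/(t\delta s))^{2n}$, which is at most $2$ because $t\delta s\geq n^2/2$.
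\end{proof}

\subsection{Wells and halos}\label{sec:wells}

We use the following construction with two choices of parameters:
\[
(\beta,b)=(0.47,\lfloor n^{0.01}\rfloor)\ \text{ for early times},\qquad
(\beta,b)=(0.2,\lfloor n^{0.21}\rfloor)\ \text{ for late times}.
\]
Let $\Gamma=10^4$ and define $A$ by $\Pp(h_x\leq-A)=n^{\beta-1}$. A \emph{well} is a site $c_i$ with $h_{c_i}\leq-A$. Since $A=\Theta(\sqrt{\log n})$, we have $\Pp(h_x+A\in I)=n^{\beta-1+o(1)}$ for every fixed interval $I$ that has positive length and is bounded above. With high probability:
\begin{enumerate}
\item[(F1)] $\max_x|h_x|\leq\frac14\log n$;
\item[(F2)] the number of wells is between $n^\beta/2$ and $2n^\beta$;
\item[(F3)] for each well, every other site $x$ within $\ell^\infty$ distance $10b$ of it has $h_x>-A+\Gamma$.
\end{enumerate}
For (F3), the expected number of offending pairs is $n^{2\beta-1+o(1)}b^2=o(1)$. We assume these properties from now on.

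The \emph{halo} of a well is the square of $\ell^\infty$ radius $b$ around it. Sites outside all halos form the \emph{bulk}. A bond is a \emph{halo bond}, a \emph{port} or a \emph{bulk bond} according as two, one or none of its endpoints lie in a halo. Ports and bulk bonds together are the \emph{outer bonds}. Let $H_i$ be the Hamiltonian of the $i$th halo alone. Let $\omega_i$ be its lowest one-particle eigenvalue and $\phi_i>0$ the normalized eigenfunction.

\begin{lemma}\label{lm:halo}
We have $h_{c_i}\leq\omega_i\leq h_{c_i}+8$, and the other one-particle eigenvalues of $H_i$ are at least $-A+\Gamma$. At a halo site $x$ at graph distance $j$ from $c_i$,
\[
\tfrac12(\log n)^{-j}\leq\phi_i(x)\leq10^{-3j}.
\]
Moreover $\|\phi_i-|c_i\rangle\|\leq0.003$. For a bond $e$ incident to $c_i$, the energy $\omega_i$ is concave in $J_e$ with derivative at least $0.9$. Only the lower bound on $\phi_i$ uses (F1).
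\end{lemma}

\begin{proof}
The eigenvalue bounds follow from $T_e\geq0$, (F3) and the min-max principle. The eigenvalue equation reads
\[
\Big(h_x-\omega_i+\sum_{x'}J_{xx'}\Big)\phi_i(x)=\sum_{x'}J_{xx'}\phi_i(x'),
\]
with sums over neighbors in the halo. For $x\neq c_i$ the bracket lies between $\Gamma-8$ and $\log n$. So $\phi_i(x)$ lies between $(\log n)^{-1}$ and $10^{-3}$ times the largest neighboring value. Iterating gives the upper bound, and then $1-\phi_i(c_i)^2\leq\sum_{j\geq1}4j\,10^{-6j}$. This yields the estimate on $\|\phi_i-|c_i\rangle\|$ and, iterating again, the lower bound. Finally, a lowest eigenvalue is concave in a linear parameter, and for $e=\{c_i,x\}$ its derivative is $(\phi_i(c_i)-\phi_i(x))^2$.
\end{proof}

Let $\Pi_i$ project halo $i$ onto the span of its vacuum and $\phi_i$. Let $\Pi$ be the product of all the $\Pi_i$ and the projector onto the bulk vacuum. Put $V=\sum_{e\text{ outer}}J_eT_e$. Then $\Pi$ commutes with $N$ and with $H-V$. We have $T_e\Pi=0$ for a bulk bond and $\|T_e\Pi\|\leq2\cdot10^{-3b}$ for a port. Thus, even for complex outer couplings with $|J_e|\leq100$,
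\begin{equation}\label{eq:eta}
\|V\Pi\|,\ \|\Pi V\|\leq\eta:=400n\,10^{-3b}.
\end{equation}

\subsection{Early times}

\begin{proposition}\label{prop:early}
There is an event $\Omega_1$ of probability $1-o(1)$ such that for every channel $\G$ and every $t\geq t_0$,
\[
\Pp\big(\Omega_1,\ \|\U_t-\G\|_\diamond\leq0.52\big)\leq\exp(-n^{0.45}).
\]
\end{proposition}

\begin{proof}
Take $\beta=0.47$ and condition on the fields. Call a well deep if $h_{c_i}\leq-A-\Gamma$. With high probability the number $k$ of deep wells is at least $n^{0.46}$. Put $\psi=k^{-1/2}\sum_{i\text{ deep}}|c_i\rangle$ and $\chi=\G(\psi)$. It suffices to bound the probability that $\D(U_t\psi,\chi)\leq0.26$.

Suppose first that $t\leq n^{12}$. By \eqref{eq:eta} and Lemma \ref{lm:halo}, $U_t\psi$ is within $0.006+o(1)$ of $k^{-1/2}\sum_ie^{-it\omega_i}|c_i\rangle$. Fix one realization in the event, with energies $\omega_i'$. As in Proposition \ref{prop:ball}, every other realization in the event has $|k^{-1}\sum_ie^{it(\omega_i-\omega_i')}|\geq0.84$.

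The $\omega_i$ are independent. Van der Corput's lemma says that $|\int e^{if}|\leq3/\min|f'|$ on an interval where $f'$ is monotone. With Lemma \ref{lm:halo} it gives $|\E e^{it\omega_i}|\leq3/(0.9tw)\leq1/4$. Each product in Lemma \ref{lm:riesz}, taken over all $k$ deep wells, therefore has mean at most $(9/8)^k$. The probability is at most $100(9/8)^ke^{-k/4}\leq100e^{-k/8}$.

Now let $t>n^{12}$. By Lemma \ref{lm:halo}, each $\omega_i$ has density at most $1/(0.9w)$. With high probability the energies of all wells are therefore $n^{-2}$-separated. In the one-particle sector, $H$ differs by at most $2\eta$ from $(H-V)\Pi+\Pi^\perp H\Pi^\perp$. The second block is at least $-A$, since $V\geq0$. Each deep well thus gives a simple eigenvalue $\lambda_i$, isolated by $n^{-2}/2$, whose eigenvector is within $O(n^2\eta)$ of $\phi_i$.

Choose a bond $e_j$ at each deep well. Then $\partial\lambda_i/\partial J_{e_j}$ is at least $0.9-o(1)$ for $i=j$ and is $O(n^2\eta)$ otherwise. So the couplings are $(k,k,n^{-2}/2,1/2)$-good, and Proposition \ref{prop:ball} bounds the probability by $200ke^{-k/4}$.
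\end{proof}

\subsection{A holomorphic family of many-body eigenvalues}\label{sec:family}

For the rest of Section \ref{sec:unitary} take $\beta=0.2$, and put
\[
Q=q+1,\qquad R=q^4,\qquad X=n^{0.42},\qquad Y=\lfloor n^{0.43}\rfloor,\qquad\gamma=e^{-3n^{0.2}}.
\]
Fix $\lfloor n^{0.08}\rfloor$ squares of side $\lfloor n^{0.405}\rfloor$ at mutual distances at least $n^{0.45}$. Two further properties hold with high probability:
\begin{enumerate}
\item[(F4)] each square contains at least $n^{0.009}$ wells with field in $[-A-\Gamma-1,-A-\Gamma]$;
\item[(F5)] $|\sum_im_i\omega_i|\geq\gamma$ for every nonzero $\{-1,0,1\}$-valued vector $m$ indexed by the wells.
\end{enumerate}
The expected number in (F4) is $n^{0.01+o(1)}$, so a Chernoff bound applies. Property (F5) fails with probability at most $3^{2n^{0.2}}\cdot2\gamma/(0.9w)$. \emph{We condition on fields and halo couplings that satisfy (F1)--(F5).} From here to the end of Section \ref{sec:dioph}, $J$ denotes the vector of outer couplings.

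The wells in (F4) have energies in $[-A-\Gamma-1,-A-\Gamma+8]$. Divide this interval into $9QR$ windows of length $1/(QR)$. In each square, some window contains the energies of $Q$ wells. Some $R$ squares share the same such window; let $\mu$ be its left endpoint. We obtain $R$ \emph{clusters} of \emph{active} wells, labeled $(r,a)$ with $1\leq r\leq R$ and $0\leq a\leq q$, all satisfying
\begin{equation}\label{eq:window}
0\leq\omega_{r,a}-\mu\leq1/(QR).
\end{equation}

For $z=(z_1,\dots,z_R)\in(\{0,1\}^q)^R$, define a product vector $\Phi_z$ in the range of $\Pi$ by specifying which wells carry their particle $\phi_i$:
\begin{itemize}
\item every well $(r,0)$ is occupied;
\item a well $(r,a)$ with $a\geq1$ is occupied if and only if $z_{r,a}=1$;
\item an inactive well is occupied if and only if $\omega_i<\mu$.
\end{itemize}
Our initial state is
\begin{equation}\label{eq:psi0}
\psi_0=2^{-qR/2}\sum_z\Phi_z .
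\end{equation}

Let $K=H-\mu N$ and $K_0=K-V$. Replacing $H$ by $K$ changes neither the gaps within a sector nor the gradients with respect to $J$. Write $K_0\Phi_z=E_z\Phi_z$. Let $\epsilon_i=\min(0,\omega_i-\mu)$ and $E_*=\sum_i\epsilon_i$. By \eqref{eq:window}, $E_z\leq E_*+1$.

\begin{lemma}\label{lm:analytic}
On the complex polydisc $|J_e|\leq100$, the operator $K$ has a simple eigenvalue $\lambda_z(J)$ in the sector of $\Phi_z$ which is holomorphic and satisfies $|\lambda_z-E_z|\leq4\eta$. All other eigenvalues in that sector are at distance at least $\gamma/3$ from it. For real $J$ it has a unit eigenvector within $O(\eta/\gamma)$ of $\Phi_z$.
\end{lemma}

\begin{proof}
Let $N^{(i)}$ count the particles in halo $i$, and $N^{(i)}_\partial$ those on its boundary. A particle in the bulk has potential $h_x-\mu\geq\Gamma-8$. At a noncentral halo site the potential is at least $2\Gamma-8$. We claim that
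\[
H_i-\mu N^{(i)}\geq\epsilon_i+(\Gamma-8)N^{(i)}\Pi_i^\perp .
\]
For at most one particle this follows from Lemma \ref{lm:halo}. For $p\geq2$ particles, drop the nonnegative exchange terms. At most one particle sits at the center, so the energy is at least $\epsilon_i-8+(p-1)(2\Gamma-8)\geq\epsilon_i+(\Gamma-8)p$.

Next, $T_e\leq2(N_x+N_{x'})$ gives $\operatorname{Re}V\geq-800(N_{\rm bulk}+\sum_iN^{(i)}_\partial)$, where $\operatorname{Re}$ denotes the Hermitian part. Also
\[
N^{(i)}_\partial\leq2\Pi_iN^{(i)}_\partial\Pi_i+2N^{(i)}\Pi_i^\perp ,
\]
and the first term has norm at most $16b\,10^{-6b}$. Combining these inequalities,
\[
\operatorname{Re}K\geq E_*-1+8000\Big(N_{\rm bulk}+\sum_iN^{(i)}\Pi_i^\perp\Big).
\]
The bracket is at least $1$ on the range of $\Pi^\perp$. So the numerical range of the block $\Pi^\perp K\Pi^\perp$ has real part at least $E_z+7000$.

Restrict to the sector of $\Phi_z$ and let $K'=K_0\Pi+\Pi^\perp K\Pi^\perp$. By (F5), the eigenvalues of the first block are simple and $\gamma$-separated. Hence $\|(K'-\zeta)^{-1}\|\leq|\zeta-E_z|^{-1}$ for $0<|\zeta-E_z|\leq\gamma/2$. By \eqref{eq:eta}, $\|K-K'\|\leq2\eta\ll\gamma$. No operator on the segment from $K'$ to $K$ can therefore have spectrum in the annulus $4\eta\leq|\zeta-E_z|\leq\gamma/2$. The Riesz projection of $K$ for the inner disc has rank one and is holomorphic in $J$. For real $J$, the last assertion follows from $\|(K-\lambda_z)\Phi_z\|\leq5\eta$.
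\end{proof}

For each active well $(r,a)$ we \emph{mark} one port, at the midpoint of a side of its halo. Let $\partial_{r,a}$ be the derivative with respect to its coupling. For $S\subseteq\{1,\dots,q\}$ put $\partial_{r,S}=\prod_{a\in S}\partial_{r,a}$.

\begin{lemma}[Distant clusters decouple]\label{lm:local}
For each $r$ and $y\in\{0,1\}^q$ there is a polynomial $p_{r,y}(J)$, not involving the marked ports of other clusters, such that for all $z$,
\[
|\partial_{r,0}\lambda_z-p_{r,z_r}|\leq2^{-Y}\qquad\text{on the polydisc }|J_e|\leq40 .
\]
\end{lemma}

\begin{proof}
Expand $\lambda_z-E_z$ at $J=0$. It is bounded by $1$ on the polydisc of radius $100$. Its homogeneous part of degree $j$ is therefore at most $2^{-j}$ on the polydisc of radius $50$. Truncation at degree $Y$ costs at most $2^{-Y}$ there. By Cauchy's estimate the same bound holds for the derivative on radius $40$.

To find the coefficient of a monomial, set to zero all outer couplings that do not occur in it. The remaining bonds, including the halo bonds, split the lattice into components, and $K$ is a sum of operators on these components. Near $J=0$ the simple eigenvalue $\lambda_z$ is the sum of the corresponding simple eigenvalues of the components. So the coefficient vanishes unless all bonds of the monomial lie in one component, and then it depends only on the occupations in that component.

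If the degree is at most $Y$, the component has diameter at most $Y+4b\cdot2n^{0.2}\leq2n^{0.43}$. If it contains the marked port of $(r,0)$, it meets no halo or port of another cluster. Take $p_{r,z_r}$ to be the derivative $\partial_{r,0}$ of the truncated series.
\end{proof}

\subsection{Nondegeneracy within one cluster}

Let $z(r,y)$ be the configuration with pattern $y$ in cluster $r$ and zeros in the other clusters. Define the $2^q\times2^q$ matrix
\[
\mathcal A_r(J)_{S,y}=\partial_{r,0}^2\,\partial_{r,S}\,\lambda_{z(r,y)}(J).
\]
By Cauchy's estimate, its entries and their first derivatives are bounded by $1$ for $|J_e|\leq30$.

\begin{lemma}\label{lm:det}
If all port couplings are zero and all bulk couplings lie in $[1,2]$, then $|\det\mathcal A_r|\geq\exp(-2^qn^{0.412})$.
\end{lemma}

\begin{proof}
Drop the index $r$. Let the marked port of well $a$ join the halo site $u_a$ to the bulk site $v_a$. Denote its term by $J_aT_a$, and let $\alpha_a=\phi_a(u_a)\geq\frac12(\log n)^{-b}$. When the ports vanish, $\Phi_{z(r,y)}$ is an exact eigenvector.

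For $a\geq1$, let $P_a$ project halo $a$ onto its state in this eigenvector. Conjugation by $2P_a-1$ changes the sign of the part of $T_a$ that is off-diagonal with respect to $P_a$, and fixes all the other terms. The eigenvalue is thus even in the coefficient of that part. We differentiate at most once in $J_a$, so that part can be discarded. On the range of $P_a$, what remains of $T_a$ is
\[
y_a\alpha_a^2+(1-2y_a\alpha_a^2)N_{v_a}.
\]
The constant does not contribute after differentiation in $J_0$. We are left with a single particle on halo $0$ and the bulk, with an additional potential $W_a=(1-2y_a\alpha_a^2)J_a$ at each $v_a$.

Let $G_W$ be the inverse of the one-particle bulk Hamiltonian, including this potential, minus $\omega_0$. Second-order perturbation theory at $J_0=0$ gives
\[
\partial_0^2\lambda=-2\alpha_0^2\big(g+G_W(v_0,v_0)\big).
\]
Here $g\geq0$ is a diagonal entry of the reduced resolvent of halo $0$, and does not depend on $W$. Differentiating in the potentials and writing $G=G_0$, we find
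\[
\mathcal A_{S,y}=\kappa_S\prod_{a\in S}(1-2y_a\alpha_a^2),\qquad
|\kappa_S|\geq2\alpha_0^2\sum_{(a_1,\dots,a_j)}G(v_0,v_{a_1})G(v_{a_1},v_{a_2})\cdots G(v_{a_j},v_0).
\]
The sum runs over the orderings of $S$, and $\kappa_S$ does not depend on $y$.

The matrix $G^{-1}$ is strictly diagonally dominant. Its diagonal entries are positive and at most $\log n$, and its entry on a bulk bond is $-J_e\leq-1$. So the expansion of $G$ in paths converges and has positive terms. A bulk path of length $j$ from $v$ to $v'$ gives $G(v,v')\geq(\log n)^{-j-1}$. Any two of the $v_a$ are joined by a bulk path of length $O(n^{0.41})$: take a shortest lattice path and detour around each of at most $2n^{0.2}$ halos, at a cost of $O(b)$ each. Hence $|\kappa_S|\geq\exp(-O(n^{0.411}\log\log n))$.

Finally,
\[
\mathcal A=\operatorname{diag}(\kappa_S)\bigotimes_{a=1}^q\begin{pmatrix}1&1\\1&1-2\alpha_a^2\end{pmatrix},
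\qquad
|\det\mathcal A|=\prod_S|\kappa_S|\cdot\prod_{a=1}^q(2\alpha_a^2)^{2^{q-1}},
\]
which gives the claim.
\end{proof}

To move to typical couplings we use Cartan's estimate \cite[\S11.3]{Lev96} in the following form. Let $f$ be holomorphic with $|f|\leq1$ on $|\tau|\leq4e$, and let $\nu>0$ be small. Then
\begin{equation}\label{eq:cartan}
|f(\tau)|\geq|f(0)|^{1+\log(15e^3/\nu)}
\end{equation}
for all $|\tau|\leq2$ outside discs whose radii sum to at most $2\nu$.

\begin{lemma}\label{lm:rank}
Let $k_*=\lceil(1-\frac1{200R})2^q\rceil$. With high probability, for every $r$ there is a set $I_r\subseteq\{0,1\}^q$ of size $k_*$ such that $\|\mathcal A_r(J)m\|_\infty\geq2e^{-X}$ for every nonzero integer vector $m$ supported on $I_r$.
\end{lemma}

\begin{proof}
Multiply all port couplings by $\tau$ and let $f(\tau)=\det(2^{-q}\mathcal A_r)$. Apply \eqref{eq:cartan} with $\nu=n^{-3}$, using Lemma \ref{lm:det} for $f(0)$. For every $J$, and for all but a fraction $4/n$ of $\tau\in[1,1+n^{-2}]$, we get
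\begin{equation}\label{eq:dettyp}
|\det(2^{-q}\mathcal A_r)|\geq\exp(-2^qn^{0.413}).
\end{equation}
Such a dilation changes the law of $J$ by $O(1/(wn))$ in total variation. So \eqref{eq:dettyp} holds for the undilated couplings with probability $1-O(1/(wn))$. With high probability it holds for all $r$.

All singular values of $2^{-q}\mathcal A_r$ are at most $1$. By \eqref{eq:dettyp}, the $k_*$th largest is at least $s=\exp(-200Rn^{0.413})$. Let the rows of the $k_*\times2^q$ matrix $B$ be the top $k_*$ right singular vectors. Choose a set $I_r$ of $k_*$ columns that maximizes $|\det B_{I_r}|$. By Cramer's rule $B=B_{I_r}B'$, where the entries of $B'$ have modulus at most $1$. Since $BB^\dagger=1$, this gives $\|B_{I_r}^{-1}\|\leq\|B'\|\leq2^q$. For $m$ supported on $I_r$,
\[
\|\mathcal A_rm\|_2\geq2^qs\|Bm\|_2\geq s\|m\|_2 .
\]
It remains to note that $2^{-q/2}s\geq2e^{-X}$, because $R\leq n^{0.004}$.
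\end{proof}

\subsection{Dissociated gradients and late times}\label{sec:dioph}

\begin{theorem}\label{th:dioph}
Let $\delta_k=\exp(-n^{0.43}-16kQ/R)$. With high probability the following holds for every $1\leq k\leq2^q/400$. At least $99\%$ of the configurations $z$ can be partitioned into $k$-tuples, on each of which the gradients $\nabla_J\lambda_z$ are $\delta_k$-dissociated.
\end{theorem}

\begin{proof}
Fix all outer couplings except the vector $x\in[1,1+w]^{QR}$ of marked ports. Partition its range into at most $(2e^{2X})^{QR}$ cubes of side at most $e^{-2X}$. Keep the cubes that contain a point at which the conclusion of Lemma \ref{lm:rank} holds. With high probability $x$ lies in a kept cube. In each kept cube choose one such point, together with its sets $I_1,\dots,I_R$.

Identify each $I_r$ with $\Z/k_*\Z$. Partition $I_1\times\dots\times I_R$ into cosets of the diagonal subgroup, and cut each coset into $k$-tuples, discarding fewer than $k$ of its elements. The tuples cover a fraction at least $(1-\frac1{200})^2>0.99$ of all configurations. Within a tuple $z^1,\dots,z^k$, the patterns $z^1_r,\dots,z^k_r$ are distinct elements of $I_r$ for every $r$.

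Fix a kept cube, a tuple and a nonzero $m\in\{-1,0,1\}^k$. Let
\[
F_r=\partial_{r,0}\sum_jm_j\lambda_{z^j},\qquad r=1,\dots,R.
\]
These are $R$ of the coordinates of $\sum_jm_j\nabla\lambda_{z^j}$. On the polydisc of radius $40$ they are bounded by $2^q$. By Lemma \ref{lm:local}, $F_r$ is within $2^{q-Y}$ of a function of the marked ports of cluster $r$ alone. Throughout the cube and for every $r$,
\[
\max_S|\partial_{r,0}\partial_{r,S}F_r|\geq2e^{-X}-2^qQR\,e^{-2X}-2^{q+1-Y}\geq e^{-X}.
\]
The first term comes from Lemma \ref{lm:rank}. The second accounts for moving within the cube. The third accounts for replacing $z(r,z^j_r)$ by $z^j$, using Lemma \ref{lm:local} and Cauchy's estimate.

By Proposition \ref{prop:sublevel} in the Appendix, the part of the cube on which $\max_r|F_r|\leq\delta_k$ has volume at most $e^{5XR}\delta_k^{R/(8Q)}$. Sum over the cubes, over at most $2^{qR}$ tuples and over $3^k$ vectors $m$, and divide by $w^{QR}$. The failure probability for a given $k$ is at most
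\[
3^ke^{4XQR}\delta_k^{R/(8Q)}=(3e^{-2})^k\exp\Big(4XQR-\frac{n^{0.43}R}{8Q}\Big).
\]
Since $XQ^2=O(n^{0.422})$, the sum over $k$ is $o(1)$.
\end{proof}

We now remove the conditioning. Let $\Omega_2$ be the event that (F1)--(F5) and the conclusion of Theorem \ref{th:dioph} hold. It has probability $1-o(1)$. Put
\[
\ell(t)=\min\{\log t,\,2^{q/2}\}.
\]

\begin{proposition}\label{prop:late}
Let $t\geq\exp(n^{0.44})$, and let $\chi$ be a density matrix that may depend on the fields and the halo couplings. Then
\[
\Pp\big(\Omega_2,\ \D(U_t\psi_0,\chi)\leq0.26\big)\leq\exp(-q^2\ell(t)).
\]
\end{proposition}

\begin{proof}
Condition on the fields and halo couplings. Take $M=2^{qR}$ and
\[
k=\big\lfloor\min\{2^q/400,\ q^3(\log t)/100\}\big\rfloor .
\]
We have $\sqrt M\,\eta/\gamma=o(1)$. By Lemma \ref{lm:analytic} and Theorem \ref{th:dioph}, on $\Omega_2$ the outer couplings are $(M,k,\gamma/3,\delta_k)$-good for $\psi_0$. Since $Q/R\leq2/q^3$,
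\[
\log\frac{3n^8M}{\gamma\delta_k^2}\leq3n^{0.43}+\frac{64k}{q^3}\leq\log t .
\]
So Proposition \ref{prop:ball} applies. It gives the bound $200Me^{-k/4}\leq e^{-k/5}\leq\exp(-q^2\ell(t))$.
\end{proof}

\subsection{Summing over circuits and times}\label{sec:assembly}

\begin{theorem}\label{th:ball}
The event $\Omega=\Omega_1\cap\Omega_2$ has probability $1-o(1)$. For every channel $\G$ and every $t\geq t_0$,
\[
\Pp\big(\Omega,\ \|\U_t-\G\|_\diamond\leq0.52\big)\leq\exp(-q^2\ell(t)).
\]
\end{theorem}

\begin{proof}
If $\log t\leq n^{0.44}$, then $q^2\ell(t)\leq n^{0.45}$ and Proposition \ref{prop:early} applies. Otherwise use Proposition \ref{prop:late} with $\chi=\G(\psi_0)$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:unitary}]
A circuit with at most $\ell$ gates touches at most $2\ell$ ancillas. Choose the positions of the gates and round each gate to a net of accuracy $1/(400\ell)$ in operator norm. This gives a $\frac1{200}$-net, in diamond norm, of size $(n+\ell)^{O(\ell)}$ for all such circuits. For $1\leq\ell\leq2^{q/2}$ its size is $e^{O(q\ell)}$.

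On $\Omega$ we have $\|H\|\leq n\log n$. Rounding $t$ up to $t'\in n^{-3}\Z$ therefore changes $\U_t$ by $o(1)$. If $C_{1/2}(\U_t)\leq\ell(t)$, then $\U_{t'}$ is within $0.52$ of an element of the net for $\ell(t')$. By Theorem \ref{th:ball}, for a given $t'$ this happens on $\Omega$ with probability at most $\exp(-q^2\ell(t')/2)$.

For (a), we have $\ell(t')\geq\frac12\log t'$ when $t'\leq\tmax+1$. The sum over grid points is at most $n^3\sum_{j\geq14}j^{-q^2/4}=o(1)$. For (b), there are at most $2n^3\tmax$ grid points, and each contributes at most $\tmax^{-q^2/2}$.
\end{proof}

\section{State complexity}\label{sec:states}

\begin{proof}[Proof of Result \ref{res:state}]
The state \eqref{eq:psi0} is a tensor product over the halos, with an empty bulk. Each factor is the vacuum, $\phi_i$, or their equal superposition. To prepare a factor, put the central qubit in the state $|0\rangle$, $|1\rangle$ or $|+\rangle$. Then spread the particle with one number-conserving two-qubit rotation per halo site. The halos are disjoint, so $O(n)$ gates suffice in total.

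For the lower bound, apply the nets of Section \ref{sec:assembly} to $|0^n\rangle$. If $C_{1/4}(U_t\psi_0)\leq\log t$, then $U_{t'}\psi_0$ is within trace distance $0.26$ of one of $e^{O(q\ell(t'))}$ fixed density matrices. Proposition \ref{prop:late} applies because $t'\geq e^{\sqrt n}$. The same sum over $t'$ finishes the proof.
\end{proof}

\section{Leaving the neighborhood of the identity}\label{sec:rec}

\begin{lemma}\label{lm:gaps}
Under (F1), consecutive eigenvalues of $H$ differ by at most $\log^3n$.
\end{lemma}

\begin{proof}
Each site lies in five terms of $H$, each of norm at most $\log n$ and supported on at most two sites. So a one-qubit Pauli operator $O$ satisfies $\|\mathrm{ad}_H^j(O)\|\leq j!\,(10\log n)^j$.

Suppose $P$ is the spectral projector below a gap of length $\Delta>\log^3n$. On operators of the form $P^\perp BP$, the inverse of $\mathrm{ad}_H$ is $\int_0^\infty e^{-sH}(\cdot)\,e^{sH}ds$, which has norm at most $1/\Delta$. Taking $j=\lceil2\log n\rceil$, we get
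\[
\|[O,P]\|=\|P^\perp OP\|\leq(10j\log n/\Delta)^j\leq n^{-2}.
\]
Conjugation by any Pauli string then moves $P$ by at most $1/n$. Averaging over Pauli strings puts $P$ within $1/n$ of a scalar. This is impossible for a projector other than $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Result \ref{res:rec}]
By Result \ref{res:unitary}(a), it suffices to exclude returns at times $\tesc<t\leq t_0$.

Take $\beta=0.2$. Condition on the couplings, the positions of the wells and the fields at all other sites. The $\omega_i$ are then independent. Each is an increasing $1$-Lipschitz function of $h_{c_i}$, with $0\leq\omega_i-h_{c_i}\leq8$. So it falls in each of the intervals $-A-2+[0,1/t_0]$ and $-A-2+[2/t_0,3/t_0]$ with probability at least $n^{-o(1)}$. With high probability each interval contains the energies of at least $p=\lceil\log^4n\rceil$ wells.

Occupy $p$ wells of the first kind, and move the particles one at a time to wells of the second kind. The sums of the occupied energies form an increasing sequence with $p$ steps, each of length between $1/t_0$ and $3/t_0$. By \eqref{eq:eta}, every term is within $\eta$ of the spectrum of $H$.

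Suppose now that $\|\U_t-\I\|_\diamond\leq1/2$ for some $\tesc<t\leq t_0$. This inequality holds exactly when the eigenphases of $U_t$ lie in an arc of length $2\arcsin\frac14<1$. The spectrum of $H$ then lies in a periodic union of intervals of length less than $1/t$, separated by gaps longer than $5/t$. Since $t>\tesc$, it meets at least two of these intervals. Lemma \ref{lm:gaps} gives $1/t\leq\log^3n$. The sequence constructed above cannot cross a gap, because $3/t_0+2\eta<5/t$. Hence $p/t_0\leq1/t+2\eta\leq\log^3n+1$, which is false for large $n$.
\end{proof}

\appendix
\section*{Appendix}
\section{Volume of simultaneous sublevel sets}

For a power series $f$ in $y\in\C^R$, let $\|f\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative and bounds $|f|$ on the unit polydisc.

\begin{lemma}\label{lm:division}
Let $f_r=y_r^{i_r}+e_r(y)$ for $r=1,\dots,R$, where $0\leq i_r\leq Q$ and $\|e_r\|\leq1/2$. If $y$ is uniform on $[-1,1]^R$, then for every $\delta>0$,
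\[
\Pp\big(\max_r|f_r(y)|\leq\delta\big)\leq\big(6\,\delta^{1/(8Q)}\big)^R .
\]
\end{lemma}

\begin{proof}
We find a polynomial of low degree in the $R$th power of the ideal generated by the $f_r$.

Call a monomial $y^\alpha$ reduced if $\alpha_r<i_r$ for all $r$. There are at most $Q^R$ reduced monomials. For any other monomial, take the first $r$ with $\alpha_r\geq i_r$ and write $y^\alpha=y^\alpha y_r^{-i_r}(f_r-e_r)$. Extend this rule linearly and repeat it on the terms containing the $e_r$. The norm of those terms at least halves at each round. We obtain linear maps $D_0,\dots,D_R$ such that, for every $f$ of finite norm,
\[
f=D_0f+\sum_{r=1}^Rf_r\,D_rf,\qquad\sum_{r=1}^R\|D_rf\|\leq2\|f\|,
\]
and $D_0f$ is a combination of reduced monomials. Dividing the quotients again, for $R$ rounds in all, gives
\[
f=\sum_{|\nu|<R}f_1^{\nu_1}\cdots f_R^{\nu_R}\,B_\nu f+\sum_{|\nu|=R}f_1^{\nu_1}\cdots f_R^{\nu_R}\,A_\nu f,
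\qquad\sum_\nu\|A_\nu f\|\leq2^R\|f\|.
\]
Here the $B_\nu$ are linear and take values in the span of the reduced monomials.

The vanishing of all $B_\nu f$ amounts to at most $\binom{2R-1}{R}Q^R<(4Q)^R$ linear conditions. They are satisfied by some nonzero polynomial $P$ of degree less than $4Q$ in each variable. Normalize its largest coefficient to have modulus $1$, so that $\|P\|\leq(4Q)^R$. On the set in question, $|P|\leq(8Q\delta)^R$.

It remains to show that $P$ is rarely this small. Let $p$ be a polynomial in one variable of degree at most $d=4Q$, with a coefficient of modulus at least $1$. Its Mahler measure is at least $2^{-d}$. In terms of its roots $\zeta$, this means
\[
|p(y)|\geq2^{-d}\prod_\zeta\frac{|y-\zeta|}{\max(1,|\zeta|)} .
\]
For $y$ uniform on $[-1,1]$ and every $\zeta\in\C$, we have $\E(\max(1,|\zeta|)/|y-\zeta|)^{1/2}\leq2\sqrt2$. H\"older's inequality gives $\E|p|^{-1/(2d)}\leq4$. Apply this to one variable at a time, each time passing to the coefficient polynomial that contains the largest coefficient of $P$. We get $\E|P|^{-1/(8Q)}\leq4^R$. By Markov's inequality the probability is at most $4^R(8Q\delta)^{R/(8Q)}$, and $4(8Q)^{1/(8Q)}\leq6$.
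\end{proof}

In the next statement $q,Q,R,X,Y$ are as in Section \ref{sec:family}. The variables are $x=(x_1,\dots,x_R)$ with $x_r=(x_{r,0},\dots,x_{r,q})$.

\begin{proposition}\label{prop:sublevel}
Let $F_1,\dots,F_R$ be holomorphic and bounded by $2^q$ on the polydisc of radius $10$. Suppose that on this polydisc each $F_r$ is within $2^{q-Y}$ of a function of $x_r$ alone. Let $Z$ be the set of $x\in[1,2]^{QR}$ such that, for every $r$,
\[
|F_r(x)|\leq\delta\qquad\text{and}\qquad\max_{S\subseteq\{1,\dots,q\}}|\partial_{r,0}\partial_{r,S}F_r(x)|\geq e^{-X}.
\]
Then $Z$ has volume at most $e^{5XR}\delta^{R/(8Q)}$.
\end{proposition}

\begin{proof}
\emph{Choice of directions.} Let $x\in Z$. For each $r$ take a maximizing $S$, and put $j=|S|+1\leq Q$. Restrict the degree $j$ Taylor term of $F_r$ at $x$ to the coordinates $(r,a)$ with $a\in\{0\}\cup S$. Evaluate it on a vector of signs, multiply by the product of the signs, and average over all signs. The result is $\partial_{r,0}\partial_{r,S}F_r(x)$. So there is a $\{-1,0,1\}$-valued vector $u_r$, supported in block $r$ and with $u_{r,0}=1$, such that
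\[
g_r(\tau):=F_r(x+\tau u_r)=\sum_ic_i\tau^i\qquad\text{has }|c_j|\geq e^{-X}.
\]
Also $|c_i|\leq e^X$ for all $i$. There are at most $3^{QR}$ choices of $u=(u_1,\dots,u_R)$. Fix one, and let $Z_u$ be the set of points of $Z$ at which each $g_r$ has a coefficient of order $j\leq Q$ and modulus at least $e^{-X}$.

\emph{Choice of radii.} Fix $x\in Z_u$ and $r$. Consider the radii $\rho=e^{-2X}10^{-l}$ for $l=1,\dots,2Q+3$. For each of them, $|c_i|\rho^i$ is maximized only at indices $i\leq j$. The smallest maximizing index is monotone in $l$, so it takes the same value $i_r$ at three consecutive radii. Let $\rho_r\geq e^{-3X}$ be the middle one. Then
\[
|c_i|\rho_r^i\leq10^{-|i-i_r|}|c_{i_r}|\rho_r^{i_r}\quad\text{for all }i,\qquad|c_{i_r}|\rho_r^{i_r}\geq e^{-4QX}.
\]
Define
\[
f_r(y)=\frac{F_r\big(x+\sum_{r'}\rho_{r'}y_{r'}u_{r'}\big)}{c_{i_r}\rho_r^{i_r}} .
\]
On the polydisc of radius $2$ the numerator differs from $g_r(\rho_ry_r)$ by at most $2^{q+1-Y}$. By Cauchy's estimate this difference has norm at most $2^{R+q+1-Y}$. Since $Y\gg QX$,
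\[
\|f_r-y_r^{i_r}\|\leq\tfrac29+e^{4QX}2^{R+q+1-Y}\leq\tfrac12 .
\]
Apply Lemma \ref{lm:division} with $\delta e^{4QX}$ in place of $\delta$. Within the box $\{x+\sum_r\tau_ru_r:|\tau_r|\leq\rho_r\}$, the set $Z$ has $\tau$-measure at most $(12e^{X/2}\delta^{1/(8Q)})^R$.

\emph{Covering.} Parametrize each affine subspace parallel to the span of the $u_r$ by the coordinates $x_{r,0}\in[1,2]$. Cover their range by at most $(2e^{3X})^R$ cubes of side $e^{-3X}$. A cube that meets $Z_u$ lies in the box around a point of $Z_u$. So each slice of $Z_u$ has measure at most $(e^{4X}\delta^{1/(8Q)})^R$.

The transverse coordinates $x_{r,a}-u_{r,a}x_{r,0}$, for $a\geq1$, range over intervals of length at most $2$, and the change of variables has Jacobian $1$. Integrating over them and summing over $u$ multiplies the bound by at most $6^{QR}\leq e^{XR}$.
\end{proof}

\end{document}
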